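\documentclass[preprint,12pt,numbers]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathcal{E}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{frontmatter}

\title{A Short Convergence Proof for Deterministic Adam-Inspired Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yu, Chen, and Xu proved a Lyapunov contraction and an $O(k^{-2})$ rate for two
Adam-inspired methods, \emph{Adam-HNAG} and \emph{Adam-HNAG-s}, with a separate
contraction argument for each. We give one short proof for both, under the same
hypotheses and with the same constants. In terms of the displacement of the
auxiliary variable, the two methods have a common form and the same consistency
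condition. The contraction then follows from a tangent-plane inequality that
does not involve the preconditioner and a scalar identity that uses no property
of the objective. As by-products, the assumed trajectory bound holds
automatically when the radius parameter exceeds an explicit threshold, and the
stepsize inner loop of Adam-HNAG terminates and retains the accelerated rate.
\end{abstract}

\end{frontmatter}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Adam~\cite{adam} combines momentum with a diagonal preconditioner built from
squared gradients. We consider two of its deterministic relatives for the
problem
\begin{equation}\label{eq:problem}
	\min_{x\in\mathbb{R}^d} f(x),
\end{equation}
where $f$ is smooth and convex and has a minimizer $x^\star$. These methods,
{\it Adam-HNAG} and {\it Adam-HNAG-s}, are due to Yu, Chen, and Xu~\cite{ycx},
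who added Adam-style feedback to the Hessian-driven Nesterov accelerated
gradient (HNAG) flow~\cite{hnag}. Each method generates a query point $x_k$, a
corrected point $x_k^+$, an auxiliary point $y_k$, and a diagonal metric $P_k$,
using step sizes $\alpha_k$. The main theorem of~\cite{ycx} concerns the energy
\begin{equation}\label{eq:energy}
	\E_k:=\Delta_k+\frac12\|y_k-x^\star\|_{P_k}^2,
	\qquad
	\Delta_k:=f(x_k^+)-f(x^\star).
\end{equation}
It states that $\E_k\le\E_0\prod_{j<k}(1+\alpha_j)^{-1}$, provided that $y_k$
obeys a trajectory bound and the steps obey a consistency condition. For the
exact adaptive steps, the product is $O(k^{-2})$.

The known proofs follow the energy through intermediate states. For Adam-HNAG,
\cite[Lemmas~3.1--3.3]{ycx} split the energy difference into three blocks. They
use the Bregman divergence of the energy, Young's inequality, and two
applications of a descent lemma. Adam-HNAG-s needs another splitting and another
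lemma~\cite[Lemma~4.1]{ycx}. Yu, Chen, and Feng streamlined both arguments in
their stochastic extensions. For the lagged metric, \cite[Section~2.3]{shang}
keeps the three blocks but replaces the Bregman and Young steps by the expansion
of a square. For the synchronous metric, \cite[Lemmas~2 and~3]{vr} give a
compact two-block argument, the shortest earlier version that we know. Each of
these proofs treats one update order. Each also leaves several multiples of a
preconditioned squared gradient norm, which must be collected and shown to have
a nonpositive sum.

These remainders disappear if the objective and the metric are each compared
with the linear term at the \emph{new} auxiliary point. We prove
\begin{equation}\label{eq:sandwich}
	\begin{aligned}
		(1+\alpha_k)\Delta_{k+1}-\Delta_k
		&\le \alpha_k\langle\nabla f(x_{k+1}),y_{k+1}-x^\star\rangle\\
		&\le \frac12\|y_k-x^\star\|_{P_k}^2
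		-\frac{1+\alpha_k}{2}\|y_{k+1}-x^\star\|_{P_{k+1}}^2 .
	\end{aligned}
\end{equation}
The two ends say that $(1+\alpha_k)\E_{k+1}\le\E_k$. The first inequality comes
from the consistency condition and involves no metric. The second comes from
the trajectory bound and holds in each coordinate separately.

This paper makes three contributions. (i) We show that the two methods share one
form and one consistency condition. (ii) We prove \eqref{eq:sandwich}, and hence
both contraction theorems of~\cite{ycx}, with no intermediate energies and no
remainder to cancel. (iii) We show that the trajectory bound is automatic for a
large enough radius, and that Adam-HNAG keeps its rate when its inner loop
rejects steps. Part (iii) is not used in (i) or (ii).

The energy is that of~\cite{ycx}, and so is the passage from the contraction to
the rate. Our other tools also have precedents. Evaluating a tangent plane at an
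average that contains the new auxiliary point is standard for accelerated
methods; see Tseng~\cite{tseng}. Letting a gradient step pay for the auxiliary
step is the principle of linear coupling~\cite{coupling}, which was combined
with diagonal adaptation in~\cite{flag}. Controlling the growth of a diagonal
metric by an $\ell_\infty$ radius goes back to AdaGrad~\cite{adagrad,ms}.
Writing the metric update through the movement of the iterates follows Ene,
Nguyen, and Vladu~\cite{env}, whose AdaACSA method has a closely related update.

We keep the notation of~\cite{ycx}. Thus $\|\cdot\|$ is the Euclidean norm,
$\|u\|_P^2=\langle Pu,u\rangle$, and $\diag(u.^2)=\diag(u_1^2,\dots,u_d^2)$.
The class $\mathcal S_L$ consists of the convex functions with $L$-Lipschitz
gradient. Throughout, $f\in\mathcal S_L$ and $x^\star$ is a fixed minimizer. The
only outside fact we use is the textbook bound
\begin{equation}\label{eq:smooth}
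	0\le f(z)-f(x)-\langle\nabla f(x),z-x\rangle\le\frac L2\|z-x\|^2,
	\qquad x,z\in\mathbb R^d.
\end{equation}

Section~\ref{sec:schemes} recalls the methods and puts them in a common form.
Section~\ref{sec:analysis} proves the contraction and the rate.
Section~\ref{sec:hypotheses} treats the trajectory bound and the inner loop, and
Section~\ref{sec:conclusion} gives closing remarks.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Adam-HNAG and Adam-HNAG-s: Schemes and Common Form}\label{sec:schemes}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

This section states the two exact schemes and rewrites them in terms of the
displacement $y_k-y_{k+1}$.

\subsection{Schemes}

Let $R>0$, $x_0,y_0\in\mathbb R^d$, and a diagonal matrix $P_0\succ0$ be given.
For $P\succ0$ and $g\ne0$, put
\[
\bar\eta(P^{-1},g):=\frac{\langle g,P^{-1}g\rangle}{L\|P^{-1}g\|^2}.
\]
Both methods start from $x_0^+=x_0-\eta_0P_0^{-1}\nabla f(x_0)$, where
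$\eta_0=\bar\eta(P_0^{-1},\nabla f(x_0))$. Step $k$ takes some $\alpha_k>0$ and
forms
\begin{equation}\label{eq:x}
	x_{k+1}=\frac{x_k^++\alpha_ky_k}{1+\alpha_k},
	\qquad
	g=\nabla f(x_{k+1}).
\end{equation}
{\it Adam-HNAG} continues with the lagged metric:
\begin{equation}\label{eq:lagged}
	\left\{
	\begin{aligned}
		y_{k+1}&=y_k-\alpha_kP_k^{-1}g,\\
		(1+\alpha_k)P_{k+1}&=P_k+\alpha_k^2R^{-2}P_k^{-1}\diag(g.^2),\\
		x_{k+1}^+&=x_{k+1}-\eta_{k+1}P_k^{-1}g,
		\qquad \eta_{k+1}=\bar\eta(P_k^{-1},g).
	\end{aligned}
	\right.
\end{equation}
With $\tilde\alpha_k:=\alpha_k/(1+\alpha_k)$, {\it Adam-HNAG-s} instead uses
\begin{equation}\label{eq:sync}
	\left\{
	\begin{aligned}
		y_{k+1}&=y_k-\tilde\alpha_kP_{k+1}^{-1}g,\\
		P_{k+1}&=(1-\tilde\alpha_k)P_k+\tilde\alpha_k^2R^{-2}P_{k+1}^{-1}\diag(g.^2),\\
		x_{k+1}^+&=x_{k+1}-\eta_{k+1}P_{k+1}^{-1}g,
		\qquad \eta_{k+1}=\bar\eta(P_{k+1}^{-1},g),
	\end{aligned}
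	\right.
\end{equation}
where $P_{k+1}$ is the positive diagonal solution of the second equation. The
respective \emph{consistency conditions} are
\begin{equation}\label{eq:consistency}
	2\alpha_k^2\le(1+\alpha_k)\eta_{k+1}\quad\text{for \eqref{eq:lagged}},
	\qquad
	2\tilde\alpha_k^2\le\eta_{k+1}\quad\text{for \eqref{eq:sync}}.
\end{equation}
These are the schemes (15) and (39) of~\cite{ycx} after substituting the
parameters prescribed in its theorems: $\alpha_k\beta_k=\eta_k$, and
$\gamma_k=\alpha_k/R^2$ or $\tilde\alpha_k/R^2$. If $\nabla f(x_j)=0$, the
method sets $x_j^+=x_j$ and stops at this minimizer. All statements below refer
to the iterates generated up to that point.

\subsection{A common form}

Fix $k$ and write
\[
\alpha=\alpha_k,\qquad
\tilde\alpha=\tilde\alpha_k,\qquad
s=y_k-y_{k+1},\qquad
Q=(1+\alpha)P_{k+1}.
\]
Let $(t,H)=(\eta_{k+1}/\alpha,\,P_k)$ for Adam-HNAG and
$(t,H)=(\eta_{k+1}/\tilde\alpha,\,Q)$ for Adam-HNAG-s. Since
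$\tilde\alpha P_{k+1}^{-1}=\alpha Q^{-1}$ and $(1+\alpha)(1-\tilde\alpha)=1$,
both \eqref{eq:lagged} and \eqref{eq:sync} become
\begin{subequations}\label{eq:common}
	\begin{align}
		x_{k+1}^+&=x_{k+1}-ts, & Lt\|s\|^2&=\langle g,s\rangle,
		\label{eq:common-x}\\
		Hs&=\alpha g, & R^2(Q-P_k)&=H\diag(s.^2),
		\label{eq:common-P}
	\end{align}
\end{subequations}
and both conditions in \eqref{eq:consistency} become
\begin{equation}\label{eq:t}
	t\ge2\tilde\alpha.
\end{equation}
If $g=0$, then $s=0$, and \eqref{eq:common}--\eqref{eq:t} hold with
$t:=2\tilde\alpha$.

The metric does not appear in \eqref{eq:common-x} or \eqref{eq:t}. The
correction $ts$ is just the orthogonal projection of the ordinary gradient step
$g/L$ onto the line spanned by $s$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Convergence Analysis}\label{sec:analysis}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

This section proves the two halves of \eqref{eq:sandwich} and deduces the
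convergence results. The first half uses \eqref{eq:common-x}, and the second
uses \eqref{eq:common-P}.

\subsection{Two one-step estimates}

\begin{lemma}[Objective estimate]\label{lem:objective}
	If \eqref{eq:t} holds, then
	\[
	(1+\alpha)\Delta_{k+1}-\Delta_k\le\alpha\langle g,y_{k+1}-x^\star\rangle.
	\]
\end{lemma}

\begin{proof}
	Let $\ell(z)=f(x_{k+1})+\langle g,z-x_{k+1}\rangle$ be the tangent plane at
	$x_{k+1}$. Note that $\langle g,s\rangle=Lt\|s\|^2\ge0$. Using
	\eqref{eq:smooth}, \eqref{eq:t}, and \eqref{eq:x} in turn,
	\[
	f(x_{k+1}^+)
	\le f(x_{k+1})-\frac t2\langle g,s\rangle
	\le\ell(x_{k+1}-\tilde\alpha s)
	=\frac{\ell(x_k^+)+\alpha\,\ell(y_{k+1})}{1+\alpha}.
	\]
	The claim follows because $\ell\le f$ gives $\ell(x_k^+)\le f(x_k^+)$ and
	$\ell(y_{k+1})\le f(x^\star)+\langle g,y_{k+1}-x^\star\rangle$.
\end{proof}

\begin{lemma}[Metric estimate]\label{lem:metric}
	Let $w=y_{k+1}-x^\star$ for Adam-HNAG and $w=y_k-x^\star$ for Adam-HNAG-s.
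	If $\|w\|_\infty\le R$, then
	\[
	2\alpha\langle g,y_{k+1}-x^\star\rangle
	\le\|y_k-x^\star\|_{P_k}^2-\|y_{k+1}-x^\star\|_Q^2.
	\]
\end{lemma}

\begin{proof}
	Let $u,v$ be the $i$-th coordinates of $y_k-x^\star$, $y_{k+1}-x^\star$, and
	let $p,h,q$ be the $i$-th diagonal entries of $P_k,H,Q$. By
	\eqref{eq:common-P}, $\alpha g_i=h(u-v)$ and $(q-p)R^2=h(u-v)^2$. Hence
	$2\alpha g_iv=h(u^2-v^2)-(q-p)R^2$, that is,
	\begin{equation}\label{eq:identity}
		pu^2-qv^2-2\alpha g_iv=(h-p)(R^2-u^2)+(q-h)(R^2-v^2).
	\end{equation}
	Whether $h=p$ or $h=q$, the right-hand side is $(q-p)(R^2-w_i^2)\ge0$. Sum
	over $i$.
\end{proof}

\subsection{Lyapunov contraction and accelerated rate}

Set $A_k:=\prod_{j=0}^{k-1}(1+\alpha_j)$, with $A_0=1$. The next statement
contains Theorems~3.1 and~4.1 of~\cite{ycx}. Those theorems also list the
restriction $\alpha_k\le\sqrt{\eta_k/2}$, which is not needed.

\begin{theorem}[Lyapunov contraction for both methods]\label{thm:main}
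	Let $f\in\mathcal S_L$ have a minimizer $x^\star$. Run Adam-HNAG or
	Adam-HNAG-s with positive steps satisfying \eqref{eq:consistency}, and
	suppose that
	\begin{equation}\label{eq:bound}
		\sup_{k\ge0}\|y_k-x^\star\|_\infty\le R.
	\end{equation}
	Then, for every $k\ge0$,
	\[
	\E_{k+1}\le\frac{\E_k}{1+\alpha_k},
	\qquad\text{and hence}\qquad
	\E_k\le\frac{\E_0}{A_k}.
	\]
\end{theorem}

\begin{proof}
	Lemmas~\ref{lem:objective} and~\ref{lem:metric} are the two inequalities in
	\eqref{eq:sandwich}, whose ends give $(1+\alpha_k)\E_{k+1}\le\E_k$.
\end{proof}

For completeness we derive the rate, following \cite[Proposition~3.1]{ycx} and
\cite[Corollary~2.5]{shang}. Put
\[
\mu_0:=\lambda_{\min}(P_0),\qquad
c_0:=\sqrt{\frac{\mu_0}{2L}},\qquad
\delta_0:=\sqrt{1+c_0}-1.
\]
For any positive steps, $Q\succeq P_k$ shows that $A_kP_k$ is nondecreasing.
Also $\bar\eta(P^{-1},\cdot)\ge\lambda_{\min}(P)/L$, because
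$P^{-1}\succeq\lambda_{\min}(P)P^{-2}$. Therefore
\begin{equation}\label{eq:lower}
	P_j\succeq\frac{\mu_0}{A_k}I
	\qquad\text{and}\qquad
	\frac12\bar\eta(P_j^{-1},\cdot)\ge\frac{c_0^2}{A_k},
	\qquad 0\le j\le k.
\end{equation}

\begin{proposition}[Accelerated rate]\label{prop:rate}
	In the setting of Theorem~\ref{thm:main}, suppose that
	$\alpha_k\ge c_0/\sqrt{A_k}$ for all $k$. By \eqref{eq:lower}, this holds for
	the exact adaptive steps $\alpha_k=\sqrt{\eta_k/2}$. Then
	\begin{equation}\label{eq:rate}
		A_k\ge(1+k\delta_0)^2,
		\qquad
		f(x_k^+)-f(x^\star)\le\E_k\le\frac{\E_0}{(1+k\delta_0)^2}.
	\end{equation}
\end{proposition}

\begin{proof}
	Since $c_0=2\delta_0+\delta_0^2$ and $A_k\ge1$,
	\[
	A_{k+1}=(1+\alpha_k)A_k\ge A_k+c_0\sqrt{A_k}\ge\big(\sqrt{A_k}+\delta_0\big)^2.
	\]
	Thus $\sqrt{A_k}\ge1+k\delta_0$, and Theorem~\ref{thm:main} gives the rest.
\end{proof}

This recovers Propositions~3.1 and~4.1 of~\cite{ycx}, with the same constant
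$\delta_0$.

\begin{remark}
	The clipped variant of~\cite[Section~3.6.1]{ycx} is covered as well. Let $s$
	and $v$ refer to the point before clipping, so that
	Lemma~\ref{lem:objective} is unchanged. Clipping replaces $v$ by some
	$\bar v$ with $|\bar v|\le\min\{|v|,R\}$, and it keeps $|u|\le R$. Adding
	$q(v^2-\bar v^2)$ to \eqref{eq:identity} gives
	\[
	\begin{aligned}
		pu^2-q\bar v^2-2\alpha g_iv
		={}&(h-p)(R^2-u^2)+(q-h)(R^2-\bar v^2)\\
		&+h(v^2-\bar v^2)\ge0,
	\end{aligned}
	\]
	and the contraction follows as before.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Boundedness and the Stepsize Inner Loop}\label{sec:hypotheses}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The results above, like those of~\cite{ycx}, make assumptions about the whole
run. This section gives conditions under which these assumptions are guaranteed
in advance.

\subsection{Boundedness without projection}

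In~\cite{ycx,shang,vr}, the bound \eqref{eq:bound} is either assumed or imposed
by projection. For AdaGrad on smooth convex objectives, the iterates are known
to be bounded without projection~\cite{tp}. Here a standard induction on the
energy applies, because Lemma~\ref{lem:objective} does not use
\eqref{eq:bound}. Note that $\E_0$ does not depend on $R$.

\begin{proposition}[Automatic trajectory bound]\label{prop:bounded}
	Run either method with positive steps satisfying \eqref{eq:consistency}. If
	$R^2\ge2\E_0/\mu_0$, then $\|y_k-x^\star\|\le R$ for all $k$. In particular,
	\eqref{eq:bound} holds.
\end{proposition}

\begin{proof}
	Suppose that $A_k\E_k\le\E_0$, as is true for $k=0$. By \eqref{eq:lower},
	every vector $w$ with $\|w\|_{P_k}^2\le2\E_k$ satisfies
	\[
	\mu_0\|w\|^2\le A_k\|w\|_{P_k}^2\le2\E_0\le\mu_0R^2.
	\]
	This applies to $w=y_k-x^\star$. For Adam-HNAG it also applies to
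	$w=y_{k+1}-x^\star$. Indeed, $y_k-x^\star=w+s$ and $P_ks=\alpha g$, so
	\[
	\|w\|_{P_k}^2
	\le\|y_k-x^\star\|_{P_k}^2-2\alpha\langle g,w\rangle
	\le\|y_k-x^\star\|_{P_k}^2+2\Delta_k=2\E_k,
	\]
	by Lemma~\ref{lem:objective} and $\Delta_{k+1}\ge0$. Thus
	Lemma~\ref{lem:metric} applies at step $k$ for either method. Now
	\eqref{eq:sandwich} gives $A_{k+1}\E_{k+1}\le\E_0$, which closes the
	induction.
\end{proof}

For example, let $x_0=y_0$ and $P_0=\mu_0I$. Then \eqref{eq:smooth} gives
$f(x_0^+)\le f(x_0)\le f(x^\star)+\frac L2\|x_0-x^\star\|^2$, so any
$R\ge\sqrt{1+L/\mu_0}\,\|x_0-x^\star\|$ suffices. This threshold may be much
larger than the smallest radius for which \eqref{eq:bound} holds, and a larger
radius weakens the feedback.

\subsection{Termination and rate of the inner loop}

Algorithm~1 of~\cite{ycx}, without stabilization, selects the steps of
Adam-HNAG as follows. It first tries $\alpha=\sqrt{\eta_k/2}$ and computes the
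resulting trial value $\eta_{k+1}^{\rm tr}$. While \eqref{eq:consistency} fails,
it repeats the step from the same $(x_k^+,y_k,P_k)$ with
$\alpha=\sqrt{\eta_{k+1}^{\rm tr}/2}$. A stationary trial point is returned at
once. Proposition~3.2 of~\cite{ycx} allows this loop to be infinite, and the
rate there is proved when every first trial is accepted.

\begin{proposition}[Accelerated rate with the inner loop]\label{prop:loop}
	Every inner loop of Adam-HNAG ends after finitely many trials. If
	\eqref{eq:bound} holds, and in particular if $R^2\ge2\E_0/\mu_0$, then the
	accepted iterates satisfy \eqref{eq:rate}.
\end{proposition}

\begin{proof}
	Every trial at step $k$ has $\alpha^2=\frac12\bar\eta(P_j^{-1},\cdot)$ for
	some $j\le k$. Hence $\alpha\ge a:=c_0/\sqrt{A_k}$ by \eqref{eq:lower}. A
	rejection replaces $\alpha^2$ by
	\[
	\frac{\eta_{k+1}^{\rm tr}}{2}<\frac{\alpha^2}{1+\alpha}\le\frac{\alpha^2}{1+a}.
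	\]
	Since $\alpha^2$ never falls below $a^2$, there are finitely many
	rejections. The accepted step satisfies \eqref{eq:consistency} and
	$\alpha_k\ge a$, so Propositions~\ref{prop:rate} and~\ref{prop:bounded}
	apply.
\end{proof}

Here $k$ counts accepted steps. Each rejected trial costs one more gradient
evaluation.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The contraction theorems of Yu, Chen, and Xu for Adam-HNAG and Adam-HNAG-s both
follow from one tangent-plane inequality and the scalar identity
\eqref{eq:identity}. In this proof, momentum and preconditioning meet only in
the linear term $\langle\nabla f(x_{k+1}),y_{k+1}-x^\star\rangle$. The update
order decides only whether the radius bound is used at $y_{k+1}$ or at $y_k$.

For $R^2\ge2\E_0/\mu_0$, Adam-HNAG with its inner loop has an $O(k^{-2})$ rate
with no assumption on the trajectory. We do not know whether the unprojected
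methods converge for every $R>0$.

\end{document}
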